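# Action Perspective of the Optimal Second-Order Error of Horizon-Free Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaged stochastic gradient descent (SGD) has an optimal leading error term. The paper determines the optimal order of the next term for methods that use one gradient per sample and are not told when training will stop. If the mean gradient has Hölder smoothness $s$, the optimal remainder is of order $n^{-1+1/(2s)}$ for $1<s\le2$ and $n^{-(5s-4)/(6s-4)}$ for $s\ge2$. The best known exponent $3/4$ is therefore exact under a Lipschitz Hessian, and it improves to $11/14$ with one more derivative. For least squares, the optimal remainder is $n^{-5/6}$ and the optimal second-order term of the mean squared error is $n^{-5/3}$. The lower bounds hold for all adaptive randomized methods. They come from the growth of the diffusion matrix away from the optimum, which charges an *action* to every learning trajectory.

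## I. INTRODUCTION

Stochastic approximation [1] finds the minimizer of a loss from one noisy gradient per sample, and it can be stopped at any time. Ruppert [2] and Polyak and Juditsky [3] showed that averaging the iterates gives the optimal asymptotic covariance $\Sigma$. Later work has concentrated on the term that follows $\sqrt{\operatorname{tr}\Sigma/n}$ in the root mean squared error. Moulines and Bach [4] bounded it by $n^{-2/3}$. Gadat and Panloup [5] bounded the excess mean squared error by $n^{-5/4}$. Li *et al* [6] reached an excess of order $n^{-3/2}$ in the squared gradient norm, using two gradients per sample. Sheshukova *et al* [7] obtained a remainder $n^{-3/4}$ for losses with four bounded derivatives, using two gradients per sample and a known horizon, and they describe $3/4$ as the best known power. For linear problems, Butyrin *et al* [8] proved moment bounds with second term $n^{-5/6}$. The recent lower bounds for Gaussian approximation [9, 10] concern particular algorithms. They leave open what the best horizon-free method can achieve.

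The approach starts from an observation of Dutta and Rakshit [11], who studied the diffusion metric of Fioresi *et al* [12]. For least squares, the covariance of the stochastic gradient is its value at the optimum plus a quadratic form in the displacement, with coefficients given by fourth moments of the features. Here that quadratic form is summed along the trajectory and treated as a cost. The paper shows that part of the cost cannot be removed by any processing of the gradients. An accurate method must therefore stay near the optimum, and so it cannot learn the Hessian well. It must then keep the running sum of its gradients small at all times, which forces it away from the optimum. The balance of these demands gives the following rates.

| Smoothness of the mean gradient | Optimal remainder |
|---|---|
| $1<s\le2$ | $n^{-1+1/(2s)}$ |
| $s=2$ (Lipschitz Hessian) | $n^{-3/4}$ |
| $s=3$ (the setting of [7]) | $n^{-11/14}$ |
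| $2\le s<\infty$ | $n^{-(5s-4)/(6s-4)}$ |
| affine stochastic gradient | $n^{-5/6}$ |

Several tools are borrowed. Estimating the slope during stochastic approximation goes back to Venter [13]. Lai and Robbins [14] used the summed squared displacement as a design cost. Derivatives are estimated by local polynomials, as in Stone [15]. Measuring lost information by a conditional variance is classical, see Efron [16]. The change of measure follows Brown and Low [17], and the passage to the mean squared error uses the integration by parts behind the van Trees inequality [18]. Ni and Huo, as reported in [9], compared nearby curvatures for the different task of covariance estimation.

Section II defines the problem. Section III relates the diffusion matrix to the action of a trajectory. Section IV constructs an optimal method. The matching lower bound is stated in Section V and transferred to the generalization error in Section VI. Section VII summarizes the results and their scope. All proofs are in the Appendix.

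## II. MATHEMATICAL BACKGROUND

Let $Z_1,Z_2,\dots$ be independent copies of a sample $Z$. Let $g(x,Z)\in\mathbb R^d$ be the stochastic gradient at $x\in\mathbb R^d$, with mean $h(x)$. The upper bounds do not require $g$ to be a gradient. Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, where $|\cdot|$ is the Euclidean or operator norm.

Fix $p\ge2$, $\mu,L>0$ and $s\in(1,\infty]$. The class $\mathcal P_s$ consists of the problems satisfying three conditions.

*Condition 1:* There is $\theta$ with $|\theta|\le L$, $h(\theta)=0$ and $\langle h(x),x-\theta\rangle\ge\mu|x-\theta|^2$ for all $x$.

*Condition 2:* $\|g(\theta,Z)\|_{3p}\le L$, and $\|g(x,Z)-g(\theta,Z)\|_{3p}\le L|x-\theta|$ for all $x$.

*Condition 3:* If $s<\infty$, put $\ell=\lceil s\rceil-1$. The derivatives of $h$ of orders $1,\dots,\ell$ are bounded by $L$, and $\nabla^\ell h$ is $(s-\ell)$-Hölder with constant $L$. The symbol $s=\infty$ means that $g(\cdot,Z)$ is affine, and then $\ell=1$.

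A **method** has a random seed $U$, independent of the samples. At time $t$ it chooses $x_t$ as a measurable function of $(U,g_1,\dots,g_{t-1})$ and receives $g_t=g(x_t,Z_t)$. It then reports an estimate $\hat\theta_t$, a measurable function of $(U,g_1,\dots,g_t)$. Memory and computation are unrestricted. The method is *horizon-free* in the sense that one sequence of queries must serve every sample size.

Put $A=\nabla h(\theta)$ and $\xi_t=g(\theta,Z_t)$. Condition 1 gives $\langle Av,v\rangle\ge\mu|v|^2$. The diffusion matrix is $D(x)=\operatorname{Cov}g(x,Z)$, and $\Sigma=A^{-1}D(\theta)A^{-\top}$. The **remainder** and the **excess risk** are

$$R_n=\hat\theta_n-\theta+\frac1nA^{-1}\sum_{t\le n}\xi_t,\qquad \mathcal E_n=\mathbb E|\hat\theta_n-\theta|^2-\frac{\operatorname{tr}\Sigma}{n}.\tag{1}$$

Thus $R_n$ is the difference between the estimate and the linearized empirical risk minimizer, and

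$$\|\hat\theta_n-\theta\|_2\le\sqrt{\operatorname{tr}\Sigma/n}+\|R_n\|_2.\tag{2}$$

With $1/\infty=0$, define

$$q=\min(s,2),\qquad \kappa=\frac1{2+2q(1-1/s)},\qquad \gamma=2\kappa\Big(2-\frac1s\Big).\tag{3}$$

So $\kappa=1/(2s)$ for $s\le2$, $\kappa=s/(6s-4)$ for $2\le s<\infty$, and $\kappa=1/6$ for $s=\infty$. Substitution gives $\frac16\le\kappa<\frac12$, $\max(\frac23,2\kappa)\le\gamma<1$, and

$$\frac\gamma2-\kappa\Big(1-\frac1s\Big)=\kappa,\qquad \frac{q\gamma}2+\kappa\Big(1-\frac qs\Big)=1-\kappa.\tag{4}$$

Constants $C$ depend only on $d,p,s,\mu,L$.

## III. DIFFUSION MATRIX & ACTION

For an affine stochastic gradient, the diffusion matrix is a quadratic polynomial:

$$D(\theta+\Delta)=D(\theta)+D_1[\Delta]+D_2[\Delta,\Delta].\tag{5}$$

For the loss $\frac12(\phi^\top x-y)^2$ with independent centered label noise, $D_1=0$ and $D_2[\Delta,\Delta]=\operatorname{Cov}(\phi\phi^\top\Delta)$. Up to normalization, this is Identity 1 of [11]. Below, *action* means a cost of displacement summed along the trajectory. The word is taken from [11], although the functional is different.

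One might hope to infer the extra noise from the observed gradients and subtract it. The following regression problem shows that this cannot be done completely. Let $W$ be standard exponential, let $\chi$ be an independent standard normal, and let $a\in[1,2]$. Put

$$\phi=\sqrt{aW},\qquad y=\phi\theta+\chi/\sqrt a,\qquad g=\phi(\phi x-y)=aW(x-\theta)-\sqrt W\chi.\tag{6}$$

Here $A=a$ and $D(\theta+\Delta)=1+a^2\Delta^2$. Write $\omega(u)=\sqrt{u^2+2}$, $v(u)=u/\omega(u)$ and $u_t=a(x_t-\theta)$.

**Identity 1:** (See A) For every method applied to (6),

$$\mathbb E(mR_m)^2=\mathbb E(X_m^a)^2+\frac1{a^2}\sum_{t\le m}\mathbb E\Big[v(u_t)^2\big(1+\omega(u_t)^{-2}\big)\Big],\tag{7}$$

where

$$X_m^a=m(\hat\theta_m-\theta)+\frac1a\sum_{t\le m}\Big(g_t-\frac{u_t|g_t|}{\omega(u_t)}-\frac{u_t}{\omega(u_t)^2}\Big).\tag{8}$$

The last term of (7) is comparable to the sum of the quadratic parts of $D$, each capped at 1. It does not depend on how the estimate is formed. Accuracy therefore bounds the action from above.

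The bound from below says that confining a random walk requires action. The scaling is familiar from singular control [19].

**Lemma 1:** (See B) Let $\xi_t$ be independent and identically distributed real variables with mean 0, variance 1 and fourth moment at most 6. Let $c_t$ be arbitrary real random variables, and put $Y_m=\sum_{t\le m}(\xi_t+c_t)$. Let $\Gamma$ be an event with $\mathbb P(\Gamma^c)\le1/100$. Suppose $H\ge1$, $w\ge101H^2$, and $\mathbb E[|Y_m|1_\Gamma]\le H$ for $n\le m\le n+w$. Then

$$\sum_{t=n+1}^{n+w}\mathbb E[|c_t|1_\Gamma]\ge\frac{w}{201H}.\tag{9}$$

## IV. GRADIENT DESCENT WITH PROBING

The optimal method interleaves two kinds of queries on a deterministic schedule. Every query uses a fresh sample.

*Descent steps.* Start at $z_1=0$. Step $k$ queries $z_k$, receives $g_{(k)}$, and sets $z_{k+1}=z_k-k^{-\gamma}g_{(k)}$.

*Probing rounds.* One round is run just before each step $k\in\{1,2,4,8,\dots\}$. Its radius is $r=k^{-\kappa/s}$. Its center is $z=z_k$ if $s<\infty$, and $z=0$ if $s=\infty$.

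1. For each $\lambda\in\mathbb N_0^d$ with $\sum_i\lambda_i\le\ell$, query $z+r\lambda$ on $\lceil k^{2\kappa}\rceil$ samples and average the responses.
2. Let $\Pi$ be the unique polynomial map of degree at most $\ell$ interpolating these averages. Put $\hat A=\nabla\Pi(z)$ and $\hat B=\nabla^2\Pi(z)$.
3. Put $\hat J=\hat A^{-1}$ if all singular values of $\hat A$ are at least $\mu/2$. Otherwise put $\hat J=0$.

*Estimate.* Suppose the first $n$ queries contain $N$ descent steps. If $N=0$, report 0. Otherwise use the last round preceding step $N$. Let a bar denote an average over the descent steps $k\le N$, let $S=\overline{(z_k-\bar z)(z_k-\bar z)^\top}$, and report

$$\hat\theta_n=\bar z-\hat J\Big(\bar g-\tfrac12\hat B[S]\Big),\qquad \hat B[S]=\sum_{i,j}S_{ij}\,\partial_i\partial_j\Pi(z).\tag{10}$$

The number of probes is $n-N\le CN^{2\kappa}$, so $N\le n\le CN$ when $N\ge1$.

**Lemma 2:** (See C) On $\mathcal P_s$,

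$$\|z_k-\theta\|_{3p}\le Ck^{-\gamma/2},\qquad \|\bar g\|_{3p}\le CN^{\gamma/2-1},$$

$$\|\hat A-A\|_{3p}+\|\hat J-A^{-1}\|_{3p}\le CN^{-\kappa(1-1/s)}.$$

If $2<s<\infty$, then also $\|\hat B-\nabla^2h(\theta)\|_{3p}\le CN^{-\kappa(1-2/s)}$.

**Theorem 1:** (See D) The estimate (10) satisfies the following for every problem in $\mathcal P_s$ and every $n\ge1$.

*Part 1.* $\|R_n\|_p\le Cn^{\kappa-1}$.

*Part 2.* If $s=\infty$, then

$$\Big|\mathbb E(\hat\theta_n-\theta)(\hat\theta_n-\theta)^\top-\frac\Sigma n\Big|\le Cn^{-5/3}.$$

The assumptions of [7, Theorem 6] imply Conditions 1–3 with $s=3$, $p=2$ and a suitable $L$. Under them, Part 1 replaces $n^{-3/4}$ by $n^{-11/14}$ in (2), with one gradient per sample and no knowledge of $n$. For affine problems with $\Sigma\ne0$, Part 2 makes the second term of the root mean squared error $O(n^{-7/6})$.

**Corollary 1:** (See E) For a problem in $\mathcal P_s$ with $\Sigma$ nonsingular,

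$$\sup_{K\text{ convex}}\Big|\mathbb P\big(\sqrt n(\hat\theta_n-\theta)\in K\big)-\mathcal N(0,\Sigma)(K)\Big|=O\big(n^{-(1/2-\kappa)p/(p+1)}\big).$$

For $s>2$ and large $p$, this exponent exceeds $1/4$, the limit found for the plain average in [9].

## V. LOWER BOUND ON THE REMAINDER

In this section and the next, $\mu\le1/2$, and $L$ exceeds a constant depending only on $s$ and $p$.

**Theorem 2:** (See F) For each $s\in(1,\infty]$ there is $w_0$ with the following property. For every method and all integers $n\ge1$ and $w\ge w_0$, there are a problem in $\mathcal P_s$ and a time $m\in[n,n+w]$ with

$$\|R_m\|_2\ge10^{-4}\,\frac{w^\kappa}{m}.$$

The method may depend on $n$ and $w$, so $w$ measures its uncertainty about the horizon. The hard problems come from convex losses with a strongly convex mean. For $s=\infty$ they are the regressions (6).

Taking $w=n$ and using Theorem 1 gives

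$$\inf_{\text{methods}}\ \sup_{\mathcal P_s}\ \max_{n\le m\le2n}\|R_m\|_2\asymp n^{\kappa-1}.\tag{11}$$

One method attains this order for all $n$. In particular, knowing the horizon within a factor of two does not improve the rate.

## VI. GENERALIZATION ERROR

The obstruction also appears in the mean squared error itself.

**Theorem 3:** (See G) For each $s\in[2,\infty]$ there are $c>0$ and $w_1$ with the following property. For every method and all integers $n\ge1$ and $w\ge w_1$, there are a problem in $\mathcal P_s$ and a time $m\in[n,n+w]$ with

$$\mathcal E_m\ge c\,\frac{w^{2\kappa}}{m^2}.$$

Under a Lipschitz Hessian, no horizon-free method therefore has excess risk $o(n^{-3/2})$ uniformly over the class. For affine problems, Part 2 of Theorem 1 matches the bound:

$$\inf_{\text{methods}}\ \sup_{\mathcal P_\infty}\ \max_{n\le m\le2n}\mathcal E_m\asymp n^{-5/3}.\tag{12}$$

In least squares, the test loss exceeds its minimum by $\frac12(\hat\theta_n-\theta)^\top A(\hat\theta_n-\theta)$. Theorem 1 controls the whole second-moment matrix, and the hard problems (6) are scalar regressions. Hence $n^{-5/3}$ is also the optimal second-order term of the expected test loss.

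## VII. CONCLUSION

The paper determines the minimax remainder of horizon-free stochastic approximation for every Hölder smoothness $s>1$, and the minimax excess risk for least squares. The upper bounds use SGD with a vanishing fraction of probing queries. The lower bounds compare the action that accuracy permits with the action needed to confine the gradient sum.

The dimension is treated as fixed, and the method stores derivative estimates, so it needs more memory than plain SGD. The lower bounds do not cover methods that inspect the samples or evaluate several gradients on one sample, as those of [6, 7] do. They also say nothing about a single, exactly known horizon. For finite $s$, the exact order of the excess risk, as opposed to the remainder, is not determined here.

## REFERENCES

[1] H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22, 1951.

[2] D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University, 1988.

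[3] B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.

[4] E. Moulines and F. Bach. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NIPS*, 2011.

[5] S. Gadat and F. Panloup. Optimal non-asymptotic analysis of the Ruppert–Polyak averaging stochastic algorithm. *Stochastic Process. Appl.* 156, 2023.

[6] C. J. Li, W. Mou, M. Wainwright and M. Jordan. ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*, 2022.

[7] M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov and S. Samsonov. Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. arXiv:2410.05106.

[8] B. Butyrin, E. Moulines, A. Naumov, S. Samsonov, Q.-M. Shao and Z.-S. Zhang. Improved central limit theorem and bootstrap approximations for linear stochastic approximation. arXiv:2510.12375.

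[9] D. Belomestny, A. Naumov and S. Samsonov. Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.

[10] Y. Zhang and Q. Xie. Gaussian approximation in Wasserstein-p: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.

[11] A. Dutta and A. Rakshit. Geometry perspective of estimating learning capability of neural networks. arXiv, November 2020.

[12] R. Fioresi, P. Chaudhari and S. Soatto. A geometric interpretation of stochastic gradient descent using diffusion metrics. *Entropy* 22, 2020.

[13] J. Venter. An extension of the Robbins–Monro procedure. *Ann. Math. Statist.* 38, 1967.

[14] T. L. Lai and H. Robbins. Adaptive design and stochastic approximation. *Ann. Statist.* 7, 1979.

[15] C. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1980.

[16] B. Efron. Defining the curvature of a statistical problem. *Ann. Statist.* 3, 1975.

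[17] L. Brown and M. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 1996.

[18] R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[19] I. Karatzas. A class of singular stochastic control problems. *Adv. Appl. Probab.* 15, 1983.

[20] É. Ricard and Q. Xu. A noncommutative martingale convexity inequality. *Ann. Probab.* 44, 2016.

[21] V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113, 2003.

[22] K. Ball. The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* 10, 1993.

## APPENDIX

### A. Identity 1

*Proof:*

Let $\mathcal G_m=\sigma(\theta,U,g_1,\dots,g_m)$. This allows $\theta$ to be random, independent of $U$ and of the $(W_t,\chi_t)$. Given the past, with $u=u_t$ and $\omega=\omega(u)$, the pair $(W_t,g_t)$ has density

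$$(2\pi W)^{-1/2}\exp\Big(ug-\frac{g^2}{2W}-\frac{\omega^2W}2\Big),\qquad W>0.$$

Integrating over $W$ gives the density of the response,

$$p(g\mid u)=\omega^{-1}e^{ug-\omega|g|}.\tag{A1}$$

Differentiate $\log(\omega^{-1}e^{-\omega|g|})$ once and twice with respect to $\omega^2/2$. This yields

$$\mathbb E[W\mid g]=\frac{|g|}\omega+\frac1{\omega^2},\qquad \operatorname{Var}(W\mid g)=\frac{|g|}{\omega^3}+\frac2{\omega^4}.$$

Since $\mathbb EW=1$, it follows that

$$\mathbb Eg=u,\qquad \mathbb E|g|=\omega-\omega^{-1},\qquad \mathbb E\operatorname{Var}(W\mid g)=\omega^{-2}+\omega^{-4}.\tag{A2}$$

Each $u_t$ depends only on $\theta$, $U$ and earlier responses. The joint density is therefore a product in which each $W_t$ occurs in one factor. Hence, given $\mathcal G_m$, the variables $W_1,\dots,W_m$ are independent with the conditional laws above.

Since $\xi_t=g_t-u_tW_t$, the conditional mean of $mR_m$ is $X_m^a$. Its conditional variance is $a^{-2}\sum_tu_t^2\operatorname{Var}(W_t\mid\mathcal G_m)$. Taking expectations and using (A2) proves (7). ∎

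### B. Lemma 1

*Proof:*

Let $b=\lceil100H^2\rceil\le101H^2$, and let $\Xi$ be the sum of the $\xi_t$ over a block of $b$ consecutive times. Then $\mathbb E\Xi^2=b$ and $\mathbb E\Xi^4\le6b^2$. Hölder's inequality gives

$$\mathbb E|\Xi|\ge(\mathbb E\Xi^2)^{3/2}(\mathbb E\Xi^4)^{-1/2}\ge0.4\sqrt b.$$

By Cauchy–Schwarz, $\mathbb E[|\Xi|1_{\Gamma^c}]\le0.1\sqrt b$.

For a block $(m,m+b]\subset(n,n+w]$, the sum of the $c_t$ equals $Y_{m+b}-Y_m-\Xi$. Therefore

$$\sum_{t=m+1}^{m+b}\mathbb E[|c_t|1_\Gamma]\ge0.3\sqrt b-2H\ge0.1\sqrt b.$$

There are $\lfloor w/b\rfloor\ge w/(2b)$ disjoint blocks. The total is at least $w/(20\sqrt b)\ge w/(201H)$. ∎

### C. Lemma 2

*Proof:*

Put $P=3p$. The convexity inequality of [20], applied to column vectors, states that

$$\|X+Y\|_P^2\le\|X\|_P^2+(P-1)\|Y\|_P^2\quad\text{whenever }\mathbb E[Y\mid X]=0.\tag{C1}$$

In particular, martingale differences satisfy $\|\sum Y_k\|_P^2\le(P-1)\sum\|Y_k\|_P^2$.

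*Iterates.* Let $\Delta_k=z_k-\theta$, $\eta_k=k^{-\gamma}$ and $e_k=g_{(k)}-h(z_k)$. Let $\xi_{(k)}$ be the gradient at $\theta$ on the sample of step $k$. Condition 2 gives

$$|h(z_k)|\le L|\Delta_k|,\qquad \|e_k-\xi_{(k)}\|_P\le2L\|\Delta_k\|_P,\qquad \|e_k\|_P\le L+2L\|\Delta_k\|_P.$$

By Condition 1 and (C1), the numbers $b_k=\|\Delta_k\|_P^2$ satisfy

$$b_{k+1}\le(1-2\mu\eta_k+C\eta_k^2)b_k+C\eta_k^2.$$

Since $0<\gamma<1$, there is a constant $k_0$ beyond which the factor is at most $1-\mu\eta_k\in(0,1)$ and $\eta_{k+1}\ge(1-\mu\eta_k/2)\eta_k$. The values $b_1,\dots,b_{k_0}$ are bounded by a constant. Induction gives $b_k\le C'\eta_k$ for a sufficiently large $C'\ge2C/\mu$.

*Gradient sum.* Summation by parts gives

$$N\bar g=\sum_{k\le N}\big(k^\gamma-(k-1)^\gamma\big)\Delta_k-N^\gamma\Delta_{N+1}.\tag{C2}$$

As $k^\gamma-(k-1)^\gamma\le k^{\gamma-1}$, the right side has $L^P$ norm at most $CN^{\gamma/2}$.

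*Probes.* The round in use has index $k\in(N/2,N]$. Compare each averaged response with the degree-$\ell$ Taylor polynomial of $h$ at the center $z$. The Taylor error is at most $Cr^s=Ck^{-\kappa}$ if $s<\infty$, and it is zero if $s=\infty$. The sampling error has $L^P$ norm at most $Ck^{-\kappa}$ by (C1).

Interpolation on the fixed grid is linear and reproduces polynomials of degree $\ell$. Rescaling by $r$ gives

$$\|\nabla^i\Pi(z)-\nabla^ih(z)\|_P\le Ck^{-\kappa}r^{-i}=Ck^{-\kappa(1-i/s)},\qquad1\le i\le\ell.$$

If $s=\infty$, then $\nabla h(z)=A$. Otherwise Condition 3 gives

$$\|\nabla^ih(z)-\nabla^ih(\theta)\|_P\le Ck^{-\min(s-i,1)\gamma/2}\le Ck^{-\kappa(1-i/s)},$$

because $\gamma/2\ge\kappa$ and $\min(s-i,1)\ge1-i/s$. This proves the bounds on $\hat A$ and $\hat B$.

*Inverse.* One always has $|\hat J|\le2/\mu$, and

$$|\hat J-A^{-1}|\le C|\hat A-A|,\qquad |\hat J-A^{-1}+A^{-1}(\hat A-A)A^{-1}|\le C|\hat A-A|^2.\tag{C3}$$

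If $\hat J=\hat A^{-1}$, these follow from $\hat J-A^{-1}=-\hat J(\hat A-A)A^{-1}$. If $\hat J=0$, they follow from $|\hat A-A|\ge\mu/2$. ∎

### D. Theorem 1

*Proof:*

The boundedly many $n$ with $N=0$ are absorbed in $C$. Keep the notation of Appendix C, and put $\nu_k=h(z_k)-A\Delta_k$. Then

$$\bar g=A\bar\Delta+\bar e+\bar\nu.\tag{D1}$$

Let $\bar\xi$ be the average of the $\xi_{(k)}$. Substituting (D1) in (10) gives

$$\hat\theta_n-\theta+A^{-1}\bar\xi=(A^{-1}-\hat J)(\bar g-\bar\nu)-A^{-1}(\bar e-\bar\xi)+\hat J\big(\tfrac12\hat B[S]-\bar\nu\big).\tag{D2}$$

*Part 1.* Condition 3 gives $|\nu_k|\le C\min(|\Delta_k|,|\Delta_k|^q)$, so $\|\bar\nu\|_{P/2}\le CN^{-q\gamma/2}$. By Hölder's inequality, Lemma 2 and (4), the first term of (D2) has $L^p$ norm at most

$$CN^{-\kappa(1-1/s)}\big(N^{\gamma/2-1}+N^{-q\gamma/2}\big)\le CN^{\kappa-1}.$$

By (C1), the second term has norm at most

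$$CN^{-1}\Big(\sum_{k\le N}k^{-\gamma}\Big)^{1/2}\le CN^{-5/6}\le CN^{\kappa-1}.$$

The third term vanishes if $s=\infty$. If $s\le2$, then $\hat B=0$ and $q\gamma/2=1-\kappa$, so the bound on $\bar\nu$ suffices.

Suppose $2<s<\infty$. Put $\sigma=\min(s,3)$, $B=\nabla^2h(\theta)$ and $Q=\overline{|\Delta_k|^\sigma}$. Since $S=\overline{\Delta_k\Delta_k^\top}-\bar\Delta\bar\Delta^\top$, Taylor's formula gives

$$\big|\tfrac12\hat B[S]-\bar\nu\big|\le C\Big(|\hat B-B|\,\overline{|\Delta_k|^2}+|\bar\Delta|^2+Q\Big).$$

The three terms are bounded in $L^p$ as follows.

- The first is at most $CN^{-\kappa(1-2/s)-\gamma}=CN^{\kappa-1}$, by Lemma 2 and (4).
- Since $\sigma\gamma/2\ge\gamma+\kappa(1-2/s)=1-\kappa$, one has $\|Q\|_p\le CN^{-1}\sum_{k\le N}k^{\kappa-1}\le CN^{\kappa-1}$.
- Since $|\nu_k|^2\le C|\Delta_k|^\sigma$, equation (D1) gives $|\bar\Delta|^2\le C(|\bar g|^2+|\bar e|^2+Q)$. Both $|\bar g|^2$ and $|\bar e|^2$ have $L^p$ norm at most $C/N$.

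It remains to replace $\bar\xi$ by the average over all $n$ samples. With $K=n-N\le CN^{2\kappa}$ probes, (C1) gives

$$\Big\|\frac1n\sum_{t\le n}\xi_t-\bar\xi\Big\|_p\le C\Big(\frac{\sqrt K}n+\frac K{n\sqrt N}\Big)\le CN^{\kappa-1}.$$

As $n\le CN$, Part 1 follows.

*Part 2.* Here $\gamma=2/3$, and (D2) becomes

$$\hat\theta_n-\theta=-A^{-1}\bar e+(A^{-1}-\hat J)\bar g.\tag{D3}$$

The second summand has second moment $O(N^{-5/3})$ by Lemma 2.

For the first summand, $\mathbb E\bar e\bar e^\top=N^{-2}\sum_k\mathbb ED(z_k)$. Lemma 2 and (D1) give

$$\sum_{k\le N}\mathbb E\Delta_k=NA^{-1}\mathbb E\bar g=O(N^{1/3}),\qquad \sum_{k\le N}\mathbb E|\Delta_k|^2=O(N^{1/3}).$$

The coefficients in (5) are bounded by Condition 2. Hence $\mathbb E\bar e\bar e^\top=D(\theta)/N+O(N^{-5/3})$.

For the cross term, the probe locations are deterministic. So $\hat A$ is unbiased and independent of the descent steps, and (C3) gives $|\mathbb E\hat J-A^{-1}|\le CN^{-1/3}$. Put $M_k=\sum_{j\le k}e_j$ and $V_k=\mathbb E\Delta_kM_{k-1}^\top$. Then $V_1=0$ and

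$$V_{k+1}=(I-\eta_kA)V_k-\eta_k\,\mathbb ED(z_k).$$

For large $k$, $|I-\eta_kA|\le1-\mu\eta_k/2$. Also $|\mathbb ED(z_k)|\le C$. Thus $|V_k|\le C$.

Since $\mathbb E\Delta_kM_N^\top=V_k$ for $k\le N+1$, equation (C2) gives $|\mathbb E\bar g\bar e^\top|\le CN^{\gamma-2}$. By independence, the cross term of (D3) is $O(N^{-1/3}N^{-4/3})$. Finally, $1/N-1/n=O(n^{-5/3})$. ∎

### E. Corollary 1

*Proof:*

Two published facts are used. First, for centered independent identically distributed vectors with nonsingular covariance and finite third moment, the normal approximation of the normalized sum has error $O(n^{-1/2})$ uniformly over convex sets [21]. Second, a nondegenerate Gaussian law gives mass $O(\tau)$ to the $\tau$-neighborhood of the boundary of a convex set, uniformly in the set [22].

Apply the first fact to $-n^{-1/2}A^{-1}\sum\xi_t$ and to the inner and outer $\tau$-parallel sets of $K$, which are convex. The quantity in the corollary is then at most

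$$O(n^{-1/2})+O(\tau)+\mathbb P(\sqrt n|R_n|>\tau).$$

By Theorem 1, the last term is $O\big((n^{\kappa-1/2}/\tau)^p\big)$. Choose $\tau=n^{-(1/2-\kappa)p/(p+1)}$. ∎

### F. Theorem 2

*Proof:*

It suffices to treat $d=1$. Further coordinates can be given the noiseless gradients $g^i=x^i$, which reveal nothing and do not change $\operatorname{tr}\Sigma$.

Put $\delta=10^{-4}$ and $\rho=\delta w^\kappa$. If $s<2$, take $\theta=0$. If $s\ge2$, draw $\theta$ from the density $\pi_0(\theta)=\cos^2(\pi\theta/2)$ on $[-1,1]$. Expectations include this draw. A family of models, each with root $\theta$, is specified below. Suppose, for a contradiction, that

$$\mathbb E(mR_m)^2\le\rho^2\quad\text{in every model of the family, for all }m\in[n,n+w].\tag{F1}$$

Under one reference model, the proof constructs $c_t$, $Y_m=\sum_{t\le m}(\xi_t+c_t)$ and an event $\Gamma$ such that, for these $m$,

$$\mathbb P(\Gamma^c)\le\frac1{100},\qquad \mathbb E[|Y_m|1_\Gamma]\le12\delta w^{\gamma/2},\qquad \sum_{t=n+1}^{n+w}\mathbb E[|c_t|1_\Gamma]\le w^{1-\gamma/2}.\tag{F2}$$

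For large $w$, Lemma 1 applies with $H=12\delta w^{\gamma/2}$. It contradicts (F2), because $201\cdot12\delta<1$. So (F1) fails, and some value of $\theta$ gives the theorem.

**Case 1: $s<\infty$.**

Put $r=w^{-\kappa/s}$ and $\varepsilon_0=r^s=w^{-\kappa}$. The models are

$$g(x,Z)=F(x)-Z,\qquad Z\sim\mathcal N(F(\theta),1),\qquad F(x)=x+\varepsilon f(x/r),\qquad 0\le\varepsilon\le\varepsilon_0.$$

Here $f\in\{\sin,|\sin|^s\}$ if $s<2$, and $f\in\{\sin,\cos\}$ if $s\ge2$. For large $w$, $F'$ takes values in $[1/2,2]$. Since $\varepsilon\le r^s$, the derivatives and the Hölder constant in Condition 3 are bounded in terms of $s$. So the problems lie in $\mathcal P_s$, with $A=F'(\theta)$.

*Change of measure.* Let $\mathbb P_F$ be the law of $(\theta,U,g_1,\dots,g_{n+w})$. The reference law $\mathbb P_0$ has $\varepsilon=0$. Define

$$\xi_t=g_t-x_t+\theta,\qquad d_t=\varepsilon\big(f(x_t/r)-f(\theta/r)\big).$$

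Under $\mathbb P_0$ the $\xi_t$ are independent standard normals, and

$$\Lambda=\frac{d\mathbb P_F}{d\mathbb P_0}=\exp\sum_{t\le n+w}\big(d_t\xi_t-\tfrac12d_t^2\big).$$

Let $\Gamma'$ be any event on which $\sum_{t\le n+w}d_t^2\le1$. The $d_t$ are bounded and predictable, so $\exp\sum(-d_t\xi_t-\frac12d_t^2)$ has $\mathbb P_0$-mean 1. Therefore $\mathbb E_0[\Lambda^{-1}1_{\Gamma'}]\le e$. By Cauchy–Schwarz, every $X$ satisfies

$$\mathbb E_0[|X|1_{\Gamma'}]\le\sqrt e\,(\mathbb E_FX^2)^{1/2}.$$

The variable $mR_m$ equals $X^0$ under $\mathbb P_0$ and $X^F$ under $\mathbb P_F$, where

$$X^0=m(\hat\theta_m-\theta)+\sum_{t\le m}\xi_t,\qquad X^F=m(\hat\theta_m-\theta)+A^{-1}\sum_{t\le m}(\xi_t-d_t).$$

The estimate cancels in $A(X^0-X^F)=\sum_{t\le m}((A-1)\xi_t+d_t)$. Using (F1), $A\le2$ and $2(1+\sqrt e)<6$,

$$\mathbb E_0\Big[\varepsilon\Big|\sum_{t\le m}\Big(\frac{f'(\theta/r)}r\xi_t+f(x_t/r)-f(\theta/r)\Big)\Big|1_{\Gamma'}\Big]\le6\rho.\tag{F3}$$

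*The action.* Put $\varphi_t=(x_t-\theta)/r$ and $c_t=r\sin\varphi_t$. Define

$$V=\sum_{t\le n+w}|\sin\varphi_t|^s\quad(s<2),\qquad V=\sum_{t\le n+w}|e^{i\varphi_t}-1|^2\quad(s\ge2).$$

In both cases $\sum d_t^2\le\varepsilon^2V$ and $\sum|\sin\varphi_t|^q\le V$. So (F3) applies with $\Gamma'=\{V\le\varepsilon^{-2}\}$. It yields

$$\mathbb E_0\big[\varepsilon V1_{\{V\le\varepsilon^{-2}\}}\big]\le24\rho,\qquad \mathbb E_0\Big[\frac\varepsilon r|Y_m|1_{\{V\le\varepsilon^{-2}\}}\Big]\le12\rho.\tag{F4}$$

For $s<2$, the first bound comes from $f=|\sin|^s$ with $m=n+w$, and the second from $f=\sin$.

For $s\ge2$, add the sum in (F3) for $\cos$ to $i$ times the sum for $\sin$, and multiply by $e^{-i\theta/r}$. The result is

$$\sum_{t\le m}\big(i\xi_t/r+e^{i\varphi_t}-1\big),$$

and its modulus has expectation at most $12\rho/\varepsilon$ on $\Gamma'$. Its imaginary part is $Y_m/r$. Its real part at $m=n+w$ is $-V/2$. This proves (F4).

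*Verification of (F2).* Let $\Gamma=\{V\le\varepsilon_0^{-2}\}$. The first bound of (F4) gives

$$\mathbb P_0\big(\tfrac14\varepsilon^{-2}<V\le\varepsilon^{-2}\big)\le96\rho\varepsilon.$$

Summing over $\varepsilon=2^{-j}\varepsilon_0$, $j\ge1$, gives $\mathbb P_0(\Gamma^c)\le96\delta<1/100$.

The second bound of (F4), at $\varepsilon=\varepsilon_0$, gives $\mathbb E_0[|Y_m|1_\Gamma]\le12\rho r/\varepsilon_0=12\delta w^{\gamma/2}$.

On $\Gamma$, Hölder's inequality and (4) give

$$\sum_{t=n+1}^{n+w}|c_t|\le r\,w^{1-1/q}\varepsilon_0^{-2/q}=w^{1-\gamma/2}.$$

Thus (F2) holds.

**Case 2: $s=\infty$.**

The models are (6) with $a=1$ and $a=a_1=1+w^{-1/6}$. The reference is $a=1$. The noise $\xi_t=-\sqrt{W_t}\chi_t$ has variance 1 and fourth moment 6. Write $\Delta_t=x_t-\theta$. Identity 1 and (F1) give

$$\sum_{t\le n+w}\mathbb E_1v(\Delta_t)^2\le\rho^2,\qquad \mathbb E_a(X_m^a)^2\le\rho^2\quad(a=1,a_1).\tag{F5}$$

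*Change of measure.* Write $\omega=\omega(\Delta)$ and $\omega_a=\omega(a\Delta)$. By (A1) and (A2), the Kullback–Leibler divergence of $p(\cdot\mid\Delta)$ relative to $p(\cdot\mid a\Delta)$ is

$$\Big(\log\frac{\omega_a}\omega-\frac{\omega_a}\omega+1\Big)+\omega\omega_a-(a\Delta^2+2)\le\frac{2(a-1)^2\Delta^2}{\omega\omega_a+a\Delta^2+2}\le(a-1)^2v(\Delta)^2.$$

By the chain rule and (F5), the divergence between the two laws on $\mathcal G_{n+w}$ is at most $(a_1-1)^2\rho^2=\delta^2$. By Pinsker's inequality, their total variation distance is at most $\delta$.

Let $\Gamma=\{d\mathbb P_{a_1}/d\mathbb P_1\ge1/2\}$, with the density taken on $\mathcal G_{n+w}$. Then $\mathbb P_1(\Gamma^c)\le2\delta$ and $\mathbb E_1[|X_m^{a_1}|1_\Gamma]\le\sqrt2\rho$. Define

$$Y_m=\frac{X_m^1-X_m^{a_1}}{1-1/a_1}.$$

Then $\mathbb E_1[|Y_m|1_\Gamma]\le2(1+\sqrt2)\rho w^{1/6}\le12\delta w^{1/3}$.

*The action.* Differentiate (8) in $a$, holding $\theta$ and the observations fixed. This gives

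$$-a^2\partial_aX_m^a=\sum_{t\le m}\psi_t(a),\qquad \psi_t(a)=g_t-v(a\Delta_t)^3\Big(|g_t|+\frac2{\omega(a\Delta_t)}\Big).$$

Hence $Y_m=\sum_{t\le m}(\xi_t+c_t)$, where $c_t$ is the average of $\psi_t(a)-\xi_t$ over $a\in[1,a_1]$ with weight proportional to $a^{-2}$.

Condition on the past under $\mathbb P_1$, so that $g=W\Delta+\xi$ with $\Delta$ fixed and $\mathbb E|g|\le\omega$.

If $|\Delta|\le1$, then $|v(a\Delta)|^3\le\sqrt2|\Delta|$, and

$$\mathbb E|\psi(a)-\xi|\le|\Delta|+\sqrt2|\Delta|(\sqrt3+\sqrt2)\le8|\Delta|.$$

If $\Delta>1$, then $g\ge\xi$, so $\big|g-|g|\big|\le2|\xi|$. Also $0\le1-v(a\Delta)^3\le3(1-v(\Delta)^2)=6/\omega^2$. Therefore

$$\mathbb E|\psi(a)-\xi|\le3\,\mathbb E|\xi|+\frac6\omega+\frac2\omega\le8.$$

The case $\Delta<-1$ is symmetric.

Since $\min(|\Delta|,1)\le\sqrt3|v(\Delta)|$, it follows that $\mathbb E_1|c_t|\le14\,\mathbb E_1|v(\Delta_t)|$. By Cauchy–Schwarz and (F5),

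$$\sum_{t=n+1}^{n+w}\mathbb E_1|c_t|\le14\sqrt w\,\rho\le w^{2/3}.$$

Thus (F2) holds in this case too. ∎

### G. Theorem 3

*Proof:*

For $s\ge2$, Appendix F provides a model and a time $m\in[n,n+w]$ with $\|mR_m\|_2>\rho$, where $\theta$ has density $\pi_0$. Fix that model. Let $\bar{\mathcal E}$ be the average of $\mathcal E_m$ over $\theta$. One may assume it is finite.

In both families, $\hat\theta_m$ is a function of the seed and the samples that does not involve $\theta$. In Case 2 the samples are the pairs $(\phi_t,y_t)$. The density $p_\theta$ of the samples has score

$$\partial_\theta\log p_\theta=-A\sum_{t\le m}\xi_t.$$

The $\xi_t$ are centered, have variance 1 and are independent of $\theta$. So $\Sigma=A^{-2}$.

Put $\beta=\partial_\theta(A^{-2}\pi_0)/\pi_0$. One has $A\in[1/2,2]$. Also $|\partial_\theta A|\le r^{s-2}\le1$ in Case 1, and $\partial_\theta A=0$ in Case 2. Since $\int(\pi_0')^2/\pi_0=\pi^2$, it follows that $\mathbb E\beta^2\le C_0$ for an absolute constant $C_0$.

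Define

$$T=\frac{\partial_\theta(A^{-2}\pi_0p_\theta)}{\pi_0p_\theta}=\beta-A^{-1}\sum_{t\le m}\xi_t.$$

Since $\pi_0(\pm1)=0$, integration by parts in $\theta$ gives $\mathbb E[(\hat\theta_m-\theta)T]=\mathbb EA^{-2}$. Moreover $\mathbb ET^2=m\,\mathbb EA^{-2}+\mathbb E\beta^2$. Expanding the square,

$$\mathbb E(mR_m-\beta)^2=\mathbb E\big(m(\hat\theta_m-\theta)-T\big)^2=m^2\bar{\mathcal E}+\mathbb E\beta^2.$$

Consequently

$$\rho<(m^2\bar{\mathcal E}+C_0)^{1/2}+C_0^{1/2}.$$

For large $w$ this forces $m^2\bar{\mathcal E}\ge\rho^2/2=\frac12\delta^2w^{2\kappa}$. Some $\theta\in[-1,1]$ has $\mathcal E_m\ge\bar{\mathcal E}$, which proves the theorem. ∎
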